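\documentclass[pra,notitlepage]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{rem}[defin]{Remark}
\newtheorem{ex}[defin]{Example}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\n}{\langle n\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\dens}[1]{\widehat\omega_{#1}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\CIRC}{\mathrm{CIRC}}
\newcommand{\OCC}{\mathrm{OCC}}
\newcommand{\COUNT}{\mathrm{COUNT}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

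\begin{document}

\title{The size of the measurements needed for super-exponential state discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bunth, Mar\'oti, Mosonyi and Zimbor\'as showed that the translation-invariant quasi-free states
whose symbols vanish on a given interval can be told apart from those whose symbols equal $1$
there, with errors that decay faster than exponentially in the number $n$ of sites. Their test
acts jointly on all the sites. We ask whether such a collective measurement is necessary, and
find a threshold. If the interval is longer than $\pi$, it is enough to count the particles.
If it is shorter than $\pi$, let the sites be divided in advance into groups of at most $m$, with
arbitrary quantum operations inside the groups and classical communication between them. Then the
optimal worst-case error is $e^{-\Theta(nm)}$, uniformly for $m$ between a constant and $n$.
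Thus the decay is super-exponential exactly when the group size tends to infinity. The same law
holds for adaptive number-conserving nearest-neighbour circuits of depth $m$. For two arbitrary
measurable symbols, we also show that measuring all the occupation numbers gives super-exponential
decay if and only if measuring their sum does.
\end{abstract}

\maketitle

\section{Introduction}

In binary state discrimination, one measures a quantum system in order to decide which of two
hypotheses describes its state. If the system consists of $n$ samples, the best measurement
usually acts on all of them at once, and it is natural to ask how much is lost by measuring them
separately. For independent and identically distributed samples, little is lost. The optimal
error decays exponentially, with the rate given by the quantum Chernoff bound \cite{Aud,NSz}, and
the fidelity bounds of \cite{FvdG} show that a fixed measurement of the individual samples attains
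at least half of this rate. Locality can be more costly if each sample is itself shared between
two parties. Orthogonal pure states remain perfectly distinguishable by local operations and
classical communication (LOCC) \cite{Walgate}, but orthogonal mixed states may have a finite
LOCC error exponent \cite{MW}. This obstruction disappears when the two halves of a sample are
brought together.

Correlated samples can behave differently. A translation-invariant and gauge-invariant quasi-free
state of a chain is given by a function $q:[0,2\pi)\to[0,1]$, its symbol. For two symbols $q,r$
bounded away from $0$ and $1$, the optimal error exponents are finite \cite{MHOF}. Bunth,
Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} discovered that if $q=0$ and $r=1$ on an interval,
then both errors can be made smaller than $e^{-cn\log n}$, even when all the local densities are
invertible. One test works for all such pairs. It counts the particles in a band of Fourier modes,
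each of which is spread over all $n$ sites. Mar\'oti-Zareczky and Mosonyi \cite{MM} obtained the
same speed for chains with several modes per site.

In this paper we ask how many sites have to be measured jointly to see this effect. For the
composite problem of \cite{BMMZ}, the answer depends on the length of the interval. If it exceeds
$\pi$, one may measure the sites one by one and add up the results. If it is less than $\pi$, no
bounded number of sites is enough. More precisely, consider the measurements that are separable
with respect to a partition of the sites into groups of at most $m$, where the groups need not
consist of neighbouring sites. We prove that their optimal error lies between $e^{-Cnm}$ and
$e^{-cnm}$ for all $m$ between a constant and $n$. Hence the speed $n\log n$ of \cite{BMMZ} is
obtained precisely with groups of size of order $\log n$. At $m=n$ we get the speed $n^2$, so the
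faster decay asked about in \cite{BMMZ} is possible.

The main work is in the lower bound. It holds already for single pairs of symbols, provided that
$\log(1-q)$ and $\log r$ are integrable and that $q$ and $1-r$ are bounded away from zero on arcs of
total length more than $2\pi$. We prove a similar bound for adaptive number-conserving circuits of
depth $m$, and there both symbols may take both of the values $0$ and $1$ on intervals. Finally, for
the measurement of the occupation numbers we obtain a necessary and sufficient condition that is
valid for all measurable symbols. We know of no earlier results on the power of restricted
measurements in the super-exponential regime of these states.

Several ingredients come from elsewhere. The upper bound is the counting test of \cite{BMMZ},
applied to exponentially concentrated sequences of the kind studied by Slepian \cite{Slepian}.
The lower bounds use quantitative versions of classical facts on band-limited interpolation
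\cite{Kahane,Landau,VB}, the rounding argument of Beck and Fiala \cite{BF}, and an induction
modelled on Dobrushin's proof of the non-vanishing of polymer partition functions \cite{Dobrushin}.
The result on occupation numbers rests on an inequality of Anari and Oveis Gharan \cite{AOG}.

Section \ref{sec:prelim} recalls quasi-free states and defines the classes of measurements.
Section \ref{sec:main} contains the threshold theorem and its proof, and Section \ref{sec:count}
compares occupation measurements with particle counting. The interpolation estimates are proved in
the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Quasi-free states on a finite part of the chain}

We refer to \cite[Section II]{BMMZ} for background. We regard $[0,2\pi)$ as a circle, and
$|K|$ denotes the Lebesgue measure of a subset $K$. A \emph{symbol} is a measurable function from
the circle to $[0,1]$. Let $\n:=\{0,\ldots,n-1\}$, and $S^c:=\n\setminus S$ for $S\subseteq\n$.
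For $v\in\ell^2(\bZ)$ put $\hat v(\theta):=\sum_x v(x)e^{ix\theta}$. The Toeplitz matrix $[f]_n$ of
a bounded function $f\ge0$ is defined by
\begin{align*}
\inner{v}{[f]_nv}=\frac1{2\pi}\int f\,|\hat v|^2\,\dd\theta,\qquad v\in\bC^{\n}.
\end{align*}
Jensen's inequality, applied to each vector of an eigenbasis, gives
\begin{align}\label{szego}
\frac1n\log\det[f]_n\ge\frac1{2\pi}\int\log f\,\dd\theta.
\end{align}
If $f$ is bounded away from zero, then the left-hand side converges to the right-hand side, by
Szeg\H o's theorem.

The Fock space over $\bC^{\n}$ is the exterior algebra, with the orthonormal basis
$e_S:=e_{x_1}\wedge\ldots\wedge e_{x_k}$, where $S=\{x_1<\ldots<x_k\}\subseteq\n$. The
Jordan--Wigner isomorphism identifies it with $(\bC^2)^{\otimes n}$, by sending $e_S$ to the spin
configuration in which exactly the sites of $S$ are occupied. The sign $\otimes$ always refers to
this spin picture. We write $a_x$ for the annihilation operators, $N_x:=a_x^*a_x$, and
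$N:=\sum_xN_x$.

For a linear map $A$ between one-particle spaces, let $A_F:=\bigoplus_kA^{\wedge k}$. The map $A_F$
preserves wedge products, and $A\mapsto A_F$ preserves products and adjoints. If $0\le A\le B$ then
$A_F\le B_F$. For a one-particle vector $v$ and any $\varphi$ we have
\begin{align}\label{wedge}
\norm{v\wedge\varphi}\le\norm{v}\norm{\varphi}.
\end{align}

For $0\le Q\le I$, the quasi-free state $\omega_Q$ is defined by
\begin{align}\label{wick}
\omega_Q(a_{x_1}^*\cdots a_{x_k}^*a_{y_l}\cdots a_{y_1})=\delta_{kl}\det(Q_{y_ix_j})_{i,j=1}^k.
\end{align}
The analogous formula with the annihilation operators on the left holds with $I-Q$ in place of $Q$.
The eigenmodes of $Q$ are occupied independently, with probabilities equal to the eigenvalues.
Hence the density operator $\dens{Q}$ satisfies
\begin{align}\label{density}
\dens{Q}\ge\det(I-Q)\,Q_F.
\end{align}
The occupation numbers have the generating polynomial
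\begin{align}\label{genfun}
\omega_Q\Big(\prod_xy_x^{N_x}\Big)=\det\big(I-Q+Q\diag(y)\big).
\end{align}

The translation-invariant state with symbol $q$ has the density $\dens{Q_n}$ on $n$ consecutive
sites, where $Q_n:=[q]_n$. Similarly, $R_n:=[r]_n$. Flipping all the spins sends $e_S$ to $e_{S^c}$
and $a_x$ to $(-1)^xa_x^*$. It therefore turns the state with symbol $r$ into the state with symbol
\begin{align}\label{flip}
\tilde r(\theta):=1-r(\pi-\theta).
\end{align}

\subsection{State discrimination with restricted measurements}

Let $\Omega_0$ and $\Omega_1$ be two sets of symbols. A test is an operator $0\le T\le I$ on
$(\bC^2)^{\otimes n}$, and its worst-case errors are
\begin{align*}
\alpha_n(T):=\sup_{q\in\Omega_0}\omega_{Q_n}(I-T),\qquad
\beta_n(T):=\sup_{r\in\Omega_1}\omega_{R_n}(T).
\end{align*}
For a class $\mathcal C$ of tests, let
$\err_n(\mathcal C):=\inf_{T\in\mathcal C}\{\alpha_n(T)+\beta_n(T)\}$. The hypotheses are
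\emph{super-exponentially distinguishable by $\mathcal C$} if
$-\frac1n\log\err_n(\mathcal C)\to+\infty$.

\begin{defin}
A test $T$ is \emph{separable} with respect to a partition of $\n$ if both $T$ and $I-T$ are finite
sums of operators $\pr{\varphi}$, where each $\varphi$ is a tensor product over the parts. We write
$T\in\SEP_m$ if this holds for some partition whose parts have at most $m$ sites.
\end{defin}

Every LOCC protocol between the parts, with any number of rounds, gives such a test. No conservation
law is imposed. The class $\SEP_n$ consists of all tests.

\begin{defin}
Let the chain be coupled to a finite-dimensional ancilla, prepared in a pure state. A \emph{layer}
is a unitary on the joint system that, for some partition of $\n$ into single sites and pairs of
neighbours, commutes with the particle number of each part. We write $T\in\CIRC_m$ if $T$ is
implemented by $m$ layers, followed by a test on the joint system that commutes with every $N_x$.
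\end{defin}

This covers number-conserving nearest-neighbour circuits of depth $m$, with intermediate occupation
measurements and with gates that depend on all the earlier outcomes. The computation performed on the
ancilla is not restricted.

Finally, $\OCC$ is the class of tests that are diagonal in the basis $(e_S)$, and $\COUNT$ is the
class of tests that are functions of $N$. Clearly $\COUNT\subseteq\OCC\subseteq\SEP_1\cap\CIRC_1$.
Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on
$n$ or $m$.

\section{Super-exponential distinguishability by restricted measurements}
\label{sec:main}

Our main result is the following. The setting of \cite[Theorem III.1]{BMMZ} is the case $Z_0=Z_1$.

\begin{thm}\label{thm:main}
Let $Z_0$ and $Z_1$ be arcs with $|Z_0\cap Z_1|>0$. Let $\Omega_0$ be the set of all symbols that are
$0$ on $Z_0$, and $\Omega_1$ the set of all symbols that are $1$ on $Z_1$.
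\begin{enumerate}
\item[(i)] If $|Z_0|+|Z_1|>2\pi$, then $\Omega_0$ and $\Omega_1$ are super-exponentially
distinguishable by $\COUNT$.
\item[(ii)] If $|Z_0|+|Z_1|<2\pi$, then there are $c,C,m_0>0$ such that for all $m_0\le m\le n$,
\begin{align*}
e^{-Cnm}\le\err_n(\SEP_m)\le e^{-cnm},\qquad
e^{-Cnm}\le\err_n(\CIRC_m)\le e^{-cnm}.
\end{align*}
The lower bounds hold for every $m\ge1$. In particular, for $1\le m_n\le n$, each of $\SEP_{m_n}$ and
$\CIRC_{m_n}$ distinguishes the hypotheses super-exponentially if and only if $m_n\to+\infty$.
\end{enumerate}
\end{thm}

The lower bounds will follow from Theorem \ref{thm:pairs}, which concerns single pairs of symbols.
The idea is as follows. A symbol that vanishes on $Z_0$ leaves room for a particle density up to
$1-|Z_0|/2\pi$, and a symbol that equals $1$ on $Z_1$ forces a density of at least $|Z_1|/2\pi$.
In case (ii) there is a density strictly between these two values. We choose a configuration $S$ of
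that density which the measurement cannot easily mix with other configurations. For separable tests,
$S$ is a union of parts. For circuits, it consists of stripes that are long compared to the depth.
We then show that the outcomes which the measurement would produce on $e_S$ cannot be much less
likely under either hypothesis.

We begin with the upper bound.

\begin{lemma}\label{lemma:upper}
Suppose that all the symbols in $\Omega_0$ are $0$, and all the symbols in $\Omega_1$ are $1$, on a
common arc $B$ of positive length. Then there are $c,m_0>0$ such that
$\err_n(\SEP_m\cap\CIRC_m)\le e^{-cnm}$ whenever $m_0\le m\le n$.
\end{lemma}
\begin{proof}
We may assume that $B=[\theta_0-2\gamma,\theta_0+2\gamma]$ with $0<\gamma<\pi/2$. Let
$B':=[\theta_0-\gamma,\theta_0+\gamma]$. A polynomial $P$ of degree less than $d$ can be written as
$\kappa\prod_i(s_iz+t_i)$ with $|s_i|+|t_i|=1$. At $z=e^{i\theta}$, the modulus of the $i$-th factor
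lies between $|\sin((\theta-\theta_i)/2)|$ and $1$, for some $\theta_i$. Jensen's inequality on $B'$
thus gives $\int|P|^2\le C^d\int_{B'}|P|^2$.

Put $l:=\lfloor m/2\rfloor$ and $d:=\lceil\varepsilon l\rceil$. Consider the $d$-dimensional space
of those $v\in\bC^{\langle l\rangle}$ for which
\begin{align*}
\hat v(\theta)=P(e^{i\theta})\Big(\frac{1+e^{i(\theta-\theta_0)}}{2}\Big)^{l-d},\qquad\deg P<d.
\end{align*}
If $\varepsilon>0$ is small and $l$ is large, then all such $v$ satisfy
\begin{align*}
\int_{[0,2\pi)\setminus B}|\hat v|^2
\le C^d\Big(\frac{\cos\gamma}{\cos(\gamma/2)}\Big)^{2(l-d)}\int_{B'}|\hat v|^2
\le e^{-cl}\int|\hat v|^2.
\end{align*}
Translate this space to $\lfloor n/l\rfloor$ disjoint intervals of length $l$, and let $E$ be the sum
of the translates. Then $D:=\dim E\ge\varepsilon n/2$. Let $\lambda_1,\ldots,\lambda_D$ be the
eigenvalues of the compression of $Q_n$ to $E$, where $q\in\Omega_0$. Computing the trace in a basis
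adapted to the translates, we get $\sum_i\lambda_i\le De^{-cl}$.

As in \cite[Corollary III.3]{BMMZ}, we accept $\Omega_0$ when $E$ contains at most $D/2$ particles.
The probability of finding at least $k:=\lceil D/2\rceil$ particles is at most
$(\sum_i\lambda_i)^k/k!\le(2e^{1-cl})^{k}$. Under $\Omega_1$ the same bound applies to the holes.
The sum of the errors is therefore at most $e^{-cnm}$ for large $m$.

To perform the test, apply in each interval an operator $U_F$, where the unitary $U$ maps the above
space onto the first $d$ sites, and then measure the occupation numbers. This is a test in $\SEP_m$.
It is also in $\CIRC_m$, because an $l\times l$ unitary is a product of at most $2l$ layers of
$2\times2$ unitaries on neighbouring coordinates \cite{Reck}.
\end{proof}

The next notion makes precise what it means that a symbol leaves room for a configuration.

\begin{defin}\label{def:interp}
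Let $H\ge1$. A set $S\subseteq\n$ is \emph{$H$-interpolating} for a symbol $f$ if there is a matrix
$G=(G_{jx})_{j\in S,\,x\in\n}$ such that
\begin{align*}
G_{jx}=\delta_{jx}\quad(x\in S),\qquad
|G_{jx}|\le H(1+|j-x|)^{-6}\quad(x\in\n),\qquad
G^*G\le H[f]_n.
\end{align*}
\end{defin}

In this case the compression of $[f]_n$ to $\bC^S$ is at least $H^{-1}I$. The following is proved in
the Appendix.

\begin{lemma}\label{lemma:interp}
Let the symbol $f$ be bounded away from zero on a finite union of arcs $K$, and let $0<b<|K|/2\pi$.
There are $C,L_0$ such that, for every integer $L\ge L_0$ and every $n$, a set $S\subseteq\n$ is
$e^{CL}$-interpolating for $f$ in each of the following cases:
\begin{enumerate}
\item[(a)] $S$ is contained in a union of at most $bL$ consecutive residue classes modulo $L$;
\item[(b)] $K$ is a single arc, and $S$ has at most $bL$ points in each interval
$[\nu L,(\nu+1)L)$, $\nu\in\bZ$.
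\end{enumerate}
\end{lemma}

By \eqref{density}, we can bound the probability of an outcome $\varphi$ from below by bounding
$\norm{G_F\varphi}$. The map $G_F$ moves the particles outside $S$ into $S$, where they may cancel
other components of $\varphi$. The next lemma controls these cancellations for product vectors. Its
proof removes the matrix entries one at a time, and uses that a Jordan--Wigner string, however long,
affects only the entries that reach across one of its ends.

For a matrix $M=(M_{jx})_{j\in S,\,x\in S^c}$, let $(I\;M):\bC^{\n}\to\bC^S$ be the map that is the
identity on $\bC^S$ and equals $M$ on $\bC^{S^c}$. We say that $(j,x)$ \emph{covers} a site $y$ if
$\min\{j,x\}\le y\le\max\{j,x\}$.

\begin{lemma}\label{lemma:stability}
Let $S^c$ be partitioned into sets $J$ of at most $m$ sites, and let
\begin{align}\label{product}
\varphi=\psi\otimes\bigotimes_Ju_J,\qquad u_J=\sum_{Y\subseteq J}c_Ye_Y,\qquad c_\emptyset=1,
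\end{align}
where $\psi$ is any vector of the spins in $S$. For $x\in J$ put $\Xi_x:=\sum_{Y\subseteq J}|c_Y|$,
and give $(j,x)$ the weight $w_{jx}:=\Xi_x|M_{jx}|$. If, for every site, the pairs that cover it have
total weight at most $1/(10m)$, then
\begin{align*}
\norm{(I\;M)_F\,\varphi}\ge e^{-n}\norm{\psi}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of matrices obtained from $M$ by multiplying each entry by $0$, $1$ or
$-1$, and write $\Phi(M'):=(I\;M')_F\,\varphi$. We claim that if $M'\in\mathcal M$, and $M''$ is
obtained from $M'$ by setting one non-zero entry $(j,x)$ to zero, then
\begin{align}\label{one step}
\norm{\Phi(M')-\Phi(M'')}\le2w_{jx}\norm{\Phi(M'')}.
\end{align}
Since $w_{jx}\le1/10$, this implies
\begin{align}\label{ratio}
e^{-4w_{jx}}\norm{\Phi(M'')}\le\norm{\Phi(M')}\le e^{2w_{jx}}\norm{\Phi(M'')}.
\end{align}
We prove the claim by induction on the number of non-zero entries of $M'$.

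Let $J$ be the part containing $x$, and let $\varphi'$ be $\varphi$ with $u_J$ replaced by
$e_\emptyset$. For $Y\subseteq J$, let $\Theta_Y$ be the diagonal matrix whose entry at the site $z$
is $(-1)^{\#\{y\in Y:\,y>z\}}$. Moving the particles of $Y$ to the front, we get
\begin{align*}
\varphi=\sum_{Y\subseteq J}c_Y\,e_Y\wedge(\Theta_Y)_F\,\varphi'.
\end{align*}
The vector $\varphi'$ has no particles in $J$, so the image of $(\Theta_Y)_F\varphi'$ under
$(I\;M')_F$ does not depend on the columns of $M'$ in $J$. Let $M_Y$ be the matrix
$\Theta_YM''\Theta_Y$ with the columns in $J$ set to zero; here $\Theta_Y$ is restricted to $S$ on the
left and to $S^c$ on the right. Using $(I\;M'')\Theta_Y=\Theta_Y\,(I\;\;\Theta_YM''\Theta_Y)$, we find
\begin{align*}
\Phi(M')-\Phi(M'')=\sum_{Y:\,x\in Y\subseteq J}c_Y\,
\big[(I\;M')_F\,e_Y-(I\;M'')_F\,e_Y\big]\wedge(\Theta_Y)_F\,\Phi(M_Y).
\end{align*}
The expression in square brackets is a wedge product of one-particle vectors. One of them is
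$M'_{jx}e_j$. The others are columns of $M''$, and have norm at most $1$ by the hypothesis, because
$\Xi_y\ge1$. Since $(\Theta_Y)_F$ is unitary, \eqref{wedge} gives
\begin{align}\label{difference}
\norm{\Phi(M')-\Phi(M'')}\le w_{jx}\max_{Y\subseteq J}\norm{\Phi(M_Y)}.
\end{align}

The matrices $M''$ and $M_Y$ belong to $\mathcal M$ and have fewer non-zero entries than $M'$. They
differ only at pairs that cover a site of $J$, and these pairs have total weight at most $1/10$.
Setting all these entries to zero turns both matrices into the same matrix $M_0$. By the induction
hypothesis, \eqref{ratio} applies to each deletion, so
\begin{align*}
\norm{\Phi(M_Y)}\le e^{2/10}\norm{\Phi(M_0)}\le e^{6/10}\norm{\Phi(M'')}\le2\norm{\Phi(M'')}.
\end{align*}
(If $M'$ has only one non-zero entry, there is nothing to delete.) Together with
\eqref{difference}, this proves \eqref{one step}.

The sum of all the weights is at most $n/10$, and $\Phi(0)=\psi$. Deleting all the entries of $M$ and
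using \eqref{ratio} completes the proof.
\end{proof}

\begin{lemma}\label{lemma:separable}
Fix a partition of $\n$ into parts of at most $m$ sites, and let $(\varphi_i)$ be finitely many
product vectors with $\sum_i\pr{\varphi_i}=I$. Let $S$ be a union of parts that is $H$-interpolating
for $q$, and put $p_i:=|\inner{e_S}{\varphi_i}|^2$. Then
\begin{align*}
\sum_{i:\,p_i>0}p_i\log^+\frac{p_i}{\inner{\varphi_i}{\dens{Q_n}\varphi_i}}
\le-\log\det(I-Q_n)+Cn(m+\log H),
\end{align*}
where $\log^+:=\max\{\log,0\}$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $G=(I\;\,G')$ be as in Definition \ref{def:interp}. Fix $i$ with $p_i>0$. Then
$\varphi:=\varphi_i$ can be written in the form \eqref{product}, and
$p_i=|\inner{e_S}{\psi}|^2$. Define $D:=\diag(d_j)_{j\in S}$ by
\begin{align*}
d_j^{-1}:=1+20mH\sum_{x\in S^c}\Xi_x(1+|j-x|)^{-3}.
\end{align*}
The weights of $M:=DG'$ satisfy $w_{jx}\le(20m)^{-1}(1+|j-x|)^{-3}$. A given site is covered by at
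most $2(k+1)$ pairs with $|j-x|=k$, and $\sum_{k\ge1}(k+1)^{-2}\le1$. Hence Lemma
\ref{lemma:stability} applies, and we use it with $D_F\psi$ in place of $\psi$. Since
$\norm{D_F}\le1$ and $DG=(I\;M)(D\oplus I)$, we obtain
\begin{align*}
\norm{G_F\varphi}\ge\norm{(DG)_F\varphi}\ge e^{-n}\norm{D_F\psi}\ge e^{-n}\sqrt{p_i}\prod_{j\in S}d_j.
\end{align*}
By \eqref{density} and $Q_n\ge H^{-1}G^*G$,
\begin{align}\label{outcome}
\inner{\varphi}{\dens{Q_n}\varphi}\ge\det(I-Q_n)\,H^{-n}\norm{G_F\varphi}^2
\ge p_i\,\det(I-Q_n)\,H^{-n}e^{-2n}\prod_{j\in S}d_j^2.
\end{align}

Now let $\mathbb E$ be the expectation over $i$ with respect to the probability distribution $(p_i)$.
For $Y\subseteq J$ we have $p_i|c_Y|^2=|\inner{e_{S\cup Y}}{\varphi_i}|^2$, and hence
$\mathbb E|c_Y|^2\le1$. It follows that $\mathbb E\,\Xi_x\le2^m$, and therefore
\begin{align*}
\mathbb E\log d_j^{-1}\le\log\mathbb E\,d_j^{-1}\le\log(1+20mH2^m).
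\end{align*}
All the factors after $p_i$ in \eqref{outcome} are at most $1$, so the assertion follows by taking
logarithms and expectations.
\end{proof}

For circuits we need a different estimate.

\begin{lemma}\label{lemma:frozen}
Let $\n$ be the disjoint union of $V_0$, $V_1$ and $W$, and let $\Pi$ be the projection onto the
configurations in which $V_1$ is full and $V_0$ is empty. Let $0\le Q\le I$ and $\delta>0$. If the
compression of $Q$ to $V_1\cup W$ and the compression of $I-Q$ to $V_0\cup W$ are both at least
$\delta I$, then $\Pi\,\dens{Q}\,\Pi\ge\delta^n\Pi$.
\end{lemma}
\begin{proof}
We denote compressions by subscripts. Recall that a Schur complement of a matrix $A\ge\delta I$ lies
between $\delta I$ and the corresponding compression of $A$.

By \eqref{wick}, $V_1$ is full with probability $\det Q_{V_1}\ge\delta^{\#V_1}$. By \eqref{wick} and
Schur's determinant formula, the conditional state of the modes in $V_0\cup W$ is $\omega_{Q'}$, where
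$Q'$ is the Schur complement of $Q_{V_1}$ in $Q$. We have $I-Q'\ge(I-Q)_{V_0\cup W}\ge\delta I$.
Also $Q'_W\ge\delta I$, because $Q'_W$ is a Schur complement of $Q_{V_1\cup W}$.

In the state $\omega_{Q'}$, the set $V_0$ is empty with probability
$\det(I-Q')_{V_0}\ge\delta^{\#V_0}$. The conditional state of the modes in $W$ is $\omega_{Q''}$, where
$I-Q''$ is the Schur complement of $(I-Q')_{V_0}$ in $I-Q'$. Thus
$\delta I\le I-Q''\le I-Q'_W\le(1-\delta)I$, and all the eigenvalues of $\dens{Q''}$ are at least
$\delta^{\#W}$. On $\ran\Pi$, the operator $\Pi\,\dens{Q}\,\Pi$ is unitarily equivalent to
$\dens{Q''}$ multiplied by the two probabilities.
\end{proof}

\begin{thm}\label{thm:pairs}
Let $\Omega_0=\{q\}$ and $\Omega_1=\{r\}$, and let $K$ and $K'$ be finite unions of arcs with
$|K|+|K'|>2\pi$.
\begin{enumerate}
\item[(i)] Suppose that $q$ is bounded away from zero on $K$, that $1-r$ is bounded away from zero on
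$K'$, and that $\log(1-q)$ and $\log r$ are integrable. Then there is $C$ such that, for all
$n,m\ge1$, every test $T$ that is separable with respect to a partition into intervals of at most $m$
sites satisfies $\alpha_n(T)+\beta_n(T)\ge e^{-Cnm}$. If $K$ and $K'$ are single arcs, then the same
holds for every $T\in\SEP_m$.
\item[(ii)] Suppose that $q$ and $r$ are bounded away from zero on $K$, and that $1-q$ and $1-r$ are
bounded away from zero on $K'$. Then there is $C$ such that $\err_n(\CIRC_m)\ge e^{-Cnm}$ for all
$n,m\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $a\in(0,1)$ and $\varepsilon>0$ with
\begin{align*}
b:=a+\varepsilon<\frac{|K|}{2\pi},\qquad b':=1-a+\varepsilon<\frac{|K'|}{2\pi}.
\end{align*}
Let $L:=\ell m$, where the integer $\ell\ge5/\varepsilon$ is at least as large as the constants $L_0$
in the applications of Lemma \ref{lemma:interp} below. Consider the stripes
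\begin{align*}
\Sigma:=\{0,\ldots,\lceil aL\rceil-1\}+L\bZ.
\end{align*}
The integers within distance $2m$ of $\Sigma$ form at most $bL$ consecutive residue classes modulo $L$.
Those within distance $2m$ of $\bZ\setminus\Sigma$ form at most $b'L$ such classes.

\emph{Proof of} (i). We first find a union of parts $S$ such that $S$ is $e^{Cm}$-interpolating for
$q$ and $S^c$ is $e^{Cm}$-interpolating for the symbol $\tilde r$ of \eqref{flip}. Note that
$\tilde r$ is bounded away from zero on $\pi-K'$. If the parts are intervals, take the union of the
parts that meet $\Sigma$, and apply Lemma \ref{lemma:interp}(a).

If the parts are arbitrary and $K,K'$ are arcs, we round as in \cite{BF}. Let
$I_\nu:=[\nu L,(\nu+1)L)\cap\n$. Give each part $J$ a variable $y_J\in[0,1]$, initially equal to $a$,
and call $J$ undecided while $0<y_J<1$. Call $I_\nu$ active if more than $m$ of its sites lie in
undecided parts. As long as there are undecided parts, they outnumber the active intervals. We can
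therefore move the undecided variables, keeping $\sum_Jy_J\,\#(J\cap I_\nu)$ fixed for every active
$I_\nu$, until one of them reaches $0$ or $1$. Repeat this until all the parts are decided, and let
$S$ be the union of those with $y_J=1$. After an interval has ceased to be active, its sum changes by
at most $m$. Hence
\begin{align*}
\#(S\cap I_\nu)\le aL+m\le bL,\qquad\#(S^c\cap I_\nu)\le(1-a)L+m\le b'L,
\end{align*}
and Lemma \ref{lemma:interp}(b) applies.

Now let $(\varphi_i)$ be the product vectors occurring in the decompositions of $T$ and $I-T$, and let
$p_i:=|\inner{e_S}{\varphi_i}|^2$. For $p_i>0$ put
\begin{align*}
X_i:=\log^+\frac{p_i}{\inner{\varphi_i}{\dens{Q_n}\varphi_i}},\qquad
X'_i:=\log^+\frac{p_i}{\inner{\varphi_i}{\dens{R_n}\varphi_i}}.
\end{align*}
Lemma \ref{lemma:separable} and \eqref{szego} give $\sum_ip_iX_i\le Cnm$. Flipping all the spins
preserves product vectors, and replaces $S$ by $S^c$ and $r$ by $\tilde r$. Since
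$\log(1-\tilde r)$ is integrable, the same lemma gives $\sum_ip_iX_i'\le Cnm$. By Jensen's inequality,
\begin{align*}
\alpha_n(T)+\beta_n(T)
\ge\sum_i\min\big\{\inner{\varphi_i}{\dens{Q_n}\varphi_i},\inner{\varphi_i}{\dens{R_n}\varphi_i}\big\}
\ge\sum_{i:\,p_i>0}p_ie^{-X_i-X'_i}\ge e^{-2Cnm}.
\end{align*}

\emph{Proof of} (ii). Let $S:=\Sigma\cap\n$. Call a site $x\in\n$ \emph{$k$-deep} if the indicator
function of $\Sigma$ is constant on $\{x-k,\ldots,x+k\}$. Let $\Pi_k$ be the projection onto the
configurations that agree with $S$ at all the $k$-deep sites, so that $\Pi_0=\pr{e_S}$.

In a configuration belonging to $\Pi_k$, a $(k+1)$-deep site has the same occupation as its neighbours.
The part of a layer that contains this site is then completely full or completely empty, and it stays
so because its particle number is conserved. Thus layers and their adjoints map $\ran(\Pi_k\otimes I)$
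into $\ran(\Pi_{k+1}\otimes I)$, where $I$ acts on the ancilla. The final test commutes with
$\Pi_m\otimes I$. Consequently, $Te_S$ and $(I-T)e_S$ lie in $\ran\Pi_{2m}$ for every $T\in\CIRC_m$.

Let $V_1$ and $V_0$ be the sets of $2m$-deep sites of $S$ and $S^c$, and let $W$ be the rest. Then
$V_1\cup W$ lies within distance $2m$ of $\Sigma$, and $V_0\cup W$ within distance $2m$ of
$\bZ\setminus\Sigma$. By Lemma \ref{lemma:interp}(a), both $Q_n$ and $R_n$ satisfy the hypothesis of
Lemma \ref{lemma:frozen} with $\delta=e^{-Cm}$. Since $T\ge T^2\ge T\pr{e_S}T$, and likewise for $I-T$,
\begin{align*}
\alpha_n(T)+\beta_n(T)\ge\delta^n\big(\norm{(I-T)e_S}^2+\norm{Te_S}^2\big)\ge\delta^n/2.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (ii), the upper bounds are given by Lemma \ref{lemma:upper}. For the lower bounds, let $K$ and
$K'$ be the complements of $Z_0$ and $Z_1$, and apply Theorem \ref{thm:pairs} to
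$q=\frac12\mathbf 1_K\in\Omega_0$ and $r=1-\frac12\mathbf 1_{K'}\in\Omega_1$.

In case (i), choose $a$ and $\varepsilon>0$ with
$1-|Z_0|/2\pi+\varepsilon\le a\le|Z_1|/2\pi-\varepsilon$, and accept $\Omega_0$ when $N\le an$.
We have $Q_n\le[1-\mathbf 1_{Z_0}]_n$ for $q\in\Omega_0$ and $R_n\ge[\mathbf 1_{Z_1}]_n$ for
$r\in\Omega_1$. For fixed $t>0$, Markov's inequality, \eqref{genfun} and Szeg\H o's theorem give
\begin{align*}
\alpha_n&\le e^{-tan}\det\big[1+(e^t-1)(1-\mathbf 1_{Z_0})\big]_n\le e^{-t\varepsilon n+o(n)},\\
\beta_n&\le e^{tan}\det\big[1-(1-e^{-t})\mathbf 1_{Z_1}\big]_n\le e^{-t\varepsilon n+o(n)}.
\end{align*}
As $t$ is arbitrary, the decay is super-exponential.
\end{proof}

\begin{ex}
The ground state of the $XX$ chain in a transverse field $h$ has the symbol
$\mathbf 1_{\{\cos\theta<h\}}$. The example in \cite{BMMZ} tests $h\le h_0$ against $h\ge h_1$. For
$-1<h_0<h_1<1$, the arcs $Z_0=\{\cos\theta>h_0\}$ and $Z_1=\{\cos\theta<h_1\}$ have total length more
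than $2\pi$. This example therefore needs no collective measurement, since the total magnetization
already gives super-exponential decay.

Now keep the symbols $\mathbf 1_{\{\cos\theta<h_0\}}$ and $\mathbf 1_{\{\cos\theta<h_1\}}$ on $(0,\pi)$,
but replace both by a Fermi function of positive temperature on $(\pi,2\pi)$. Symbols of this shape
describe the steady state of the chain between two reservoirs \cite{AP}, here with one reservoir at
zero temperature. Lemma \ref{lemma:upper} still applies. So does Theorem \ref{thm:pairs}(ii), since
$K$ and $K'$ can both be chosen to have measure more than $\pi$. Hence
$\err_n(\CIRC_m)=e^{-\Theta(nm)}$ for $m_0\le m\le n$, and number-conserving circuits of bounded depth
give at best exponential decay.
\end{ex}

\section{Comments on particle counting}
\label{sec:count}

The lower bounds above require the symbols to be bounded away from $0$ or $1$ on arcs, with a strict
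inequality between the lengths. For $\OCC$ neither requirement is needed. This class is the natural
notion of a site-by-site measurement on the fermionic chain, because the even observables of the site
$x$ are exactly the functions of $N_x$.

For two symbols $q$ and $r$, let
\begin{align*}
\Lambda_q(t):=\frac1{2\pi}\int\log(1-q+qe^t)\,\dd\theta,\qquad
\xi(q,r):=-\inf_{t\in\bR}\big\{\Lambda_q(t)+\Lambda_r(-t)\big\}\in[0,+\infty].
\end{align*}

We use the following result of Anari and Oveis Gharan \cite{AOG}; see also \cite{GL}. Let
$f(y)=\sum_Sf_S\prod_{x\in S}y_x$ and $g(y)=\sum_Sg_S\prod_{x\in S}y_x$ be polynomials in $n$ variables
with non-negative coefficients. Suppose that they are stable, which means that they do not vanish when
all the variables lie in the open upper half-plane. Then, for every $a\in[0,1]$,
\begin{align}\label{AOG}
\sum_Sf_Sg_S\ge\big(a^a(1-a)^{1-a}\big)^n\,
\inf_{y>0}\frac{f(y)}{\prod_xy_x^a}\;\inf_{y>0}\frac{g(y)}{\prod_xy_x^a}.
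\end{align}
The polynomial \eqref{genfun} is stable whenever $0\le Q\le I$ \cite{BBL}.

\begin{thm}\label{thm:occ}
Let $\Omega_0=\{q\}$ and $\Omega_1=\{r\}$, where $q$ and $r$ are arbitrary symbols. The following are
equivalent:
\begin{enumerate}
\item[(i)] The hypotheses are super-exponentially distinguishable by $\OCC$.
\item[(ii)] The hypotheses are super-exponentially distinguishable by $\COUNT$.
\item[(iii)] $\xi(q,r)=+\infty$.
\end{enumerate}
Moreover, $\err_n(\OCC)\ge2^{-n}e^{-n\xi(q,r)}$ for every $n$.
\end{thm}
\begin{proof}
Write $\xi:=\xi(q,r)$. Clearly (ii) implies (i). Next, fix $t$, and accept $q$ when $tN\le s$. By
Markov's inequality, a suitable choice of $s$ gives
\begin{align*}
\err_n(\COUNT)\le2\big(\omega_{Q_n}(e^{tN})\,\omega_{R_n}(e^{-tN})\big)^{1/2}
=\exp\Big(\frac n2\big(\Lambda_q(t)+\Lambda_r(-t)\big)+o(n)\Big),
\end{align*}
where we used \eqref{genfun} and Szeg\H o's theorem. Thus (iii) implies (ii). It remains to prove the
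last assertion for $\xi<+\infty$, since it shows that (i) implies (iii).

We first show that for real numbers $(t_x)_{x\in\n}$ with mean $t$,
\begin{align}\label{mean field}
\log\omega_{Q_n}\big(e^{\sum_xt_xN_x}\big)\ge n\Lambda_q(t).
\end{align}
Let $q':=qe^t/(1-q+qe^t)$ and $Q_n':=[q']_n$. Write $D(A\|B):=\Tr A(\log A-\log B)$ for positive
operators, and $d(\cdot\|\cdot)$ for the binary relative entropy. Every $[f]_n$ is an integral
$\frac1{2\pi}\int f(\theta)\pr{v_\theta}\,\dd\theta$, where $v_\theta(x):=e^{-ix\theta}$ and
$\norm{v_\theta}^2=n$. The joint convexity and the homogeneity of $D$ give
\begin{align*}
D(\dens{Q_n'}\|\dens{Q_n})=D(Q_n'\|Q_n)+D(I-Q_n'\|I-Q_n)\le\frac n{2\pi}\int d(q'\|q)\,\dd\theta.
\end{align*}
The same bound holds for the distributions of the occupation numbers, by the monotonicity of the
relative entropy. Also, $\omega_{Q_n'}(N_x)=\frac1{2\pi}\int q'$ for every $x$. By the classical Gibbs
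variational inequality, the left-hand side of \eqref{mean field} is therefore at least
\begin{align*}
\frac n{2\pi}\int\big(tq'-d(q'\|q)\big)\,\dd\theta=n\Lambda_q(t).
\end{align*}

The convex function $\Lambda_q(t)$ lies above the concave function $-\xi-\Lambda_r(-t)$, so some affine
function $at+b$ lies between them. This means that
\begin{align*}
\Lambda_q(t)\ge at+b,\qquad\Lambda_r(t)\ge at-b-\xi,\qquad t\in\bR.
\end{align*}
Here $a\in[0,1]$, because $\Lambda_q(t)\le\max\{0,t\}$. Let $f$ and $g$ be the polynomials
\eqref{genfun} of $Q_n$ and $R_n$, whose coefficients are the probabilities of the configurations.
By \eqref{mean field} for $q$ and for $r$, the two infima in \eqref{AOG} are at least $e^{nb}$ and
$e^{-n(b+\xi)}$. Hence
\begin{align*}
\err_n(\OCC)=\sum_S\min\{f_S,g_S\}\ge\sum_Sf_Sg_S\ge2^{-n}e^{-n\xi}.
\end{align*}
\end{proof}

\begin{rem}
As $t\to+\infty$, the quotient $(\Lambda_q(t)+\Lambda_r(-t))/|t|$ tends to
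$1-(|\{q=0\}|+|\{r=1\}|)/2\pi$. As $t\to-\infty$, the same holds with $q$ and $r$ interchanged. Thus
$\xi=+\infty$ if one of the sums $|\{q=0\}|+|\{r=1\}|$ and $|\{r=0\}|+|\{q=1\}|$ exceeds $2\pi$, and
$\xi<+\infty$ if both are less than $2\pi$. This is the threshold of Theorem \ref{thm:main}. When
$|Z_0|+|Z_1|=2\pi$, the pair of symbols used in the proof of that theorem has $\xi=\log2$. So
occupation measurements also fail at the threshold itself.
\end{rem}

\begin{rem}
For pure states, $q=\mathbf 1_E$ and $r=\mathbf 1_{E'}$, the functions $\Lambda_q$ and $\Lambda_r$ are
linear. Hence $\xi=+\infty$ if $|E|\ne|E'|$, and $\xi=0$ otherwise. Two Fermi seas of different
densities are thus super-exponentially distinguishable by counting. For two Fermi seas of the same
density, every occupation test has total error at least $2^{-n}$. In contrast, Lemma \ref{lemma:upper}
gives a collective test with error at most $e^{-cn^2}$ for large $n$, as soon as $E'\setminus E$
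contains an arc of positive length.
\end{rem}

\section{Conclusion}

For the hypotheses that the symbol is $0$ on one arc or $1$ on an overlapping arc, super-exponential
distinguishability has two different causes. If the arcs have total length more than $2\pi$, the
hypotheses allow no common particle density, and counting separates them. If the total length is less
than $2\pi$, the effect is collective. The best error exponent is then proportional to the number of
sites measured jointly, or to the depth of the number-conserving circuit that precedes the measurement.

Several cases are not settled here. At total length exactly $2\pi$, we have treated only occupation
measurements. We do not know whether the integrability conditions in Theorem \ref{thm:pairs}(i) can be
replaced by the hypotheses of part (ii). It is also open whether arbitrary single-spin measurements can
distinguish two Fermi seas of the same density super-exponentially. Finally, our bound for separable
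tests assumes that the groups are fixed before the measurement starts, and our bound for circuits uses
the conservation of the particle number. It would be interesting to know whether the threshold survives
without these two assumptions.

\appendix
\section{Band-limited interpolation}

Here we prove Lemma \ref{lemma:interp}. Case (a) uses the bunched sampling patterns of \cite{VB}, and
case (b) is a form of the density condition of \cite{Kahane}. We give the proofs because we need the
dependence on $L$. Let $\sinc t:=(\sin t)/t$, so that $|\sinc t|\le2/(1+|t|)$. For $0<s\le\pi$, the
Fourier transform of the sequence $\sinc(sx)$ is supported in $[-s,s]$.

\begin{proof}[Proof of Lemma \ref{lemma:interp}]
It is enough to find $g_j\in\ell^2(\bZ)$, $j\in S$, with $\hat g_j$ supported in $K$ and
\begin{align}\label{cardinal}
g_j(x)=\delta_{jx}\quad(x\in S),\qquad|g_j(x)|\le e^{CL}(1+|x-j|)^{-6}\quad(x\in\bZ).
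\end{align}
Indeed, by the Schur test, $v\mapsto(\inner{g_j}{v})_{j\in S}$ then has norm at most $e^{CL}$ on
$\ell^2(\bZ)$. This map depends only on the restriction of $\hat v$ to $K$, so
\begin{align*}
\sum_{j\in S}|\inner{g_j}{v}|^2\le e^{CL}\int_K|\hat v|^2\le e^{CL}\int f|\hat v|^2,
\end{align*}
with $C$ increased at each step. We may thus take $G_{jx}:=\overline{g_j(x)}$. Put
$k:=\lfloor bL\rfloor$.

(a) By translation, we may assume that the residues are $0,\ldots,k-1$. For large $L$, there are
distinct points $\theta_1,\ldots,\theta_k\in(2\pi/L)\bZ$ of the circle whose $6\pi/L$-neighbourhoods lie
in $K$. Let $\zeta_s:=e^{-i\theta_s}$, and expand the Lagrange polynomials as
\begin{align*}
\prod_{t\ne s}\frac{z-\zeta_t}{\zeta_s-\zeta_t}=\sum_{j=0}^{k-1}c_{sj}z^j.
\end{align*}
The coefficients of the numerator have modulus at most $2^{k-1}$. The product of the distances from
$\zeta_s$ to all the other $L$-th roots of unity is $L$, so the denominator has modulus at least
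$L2^{k-L}$. Hence $|c_{sj}|\le2^L/L$.

The sequence $P_j(x):=\sum_sc_{sj}\zeta_s^x$ is $L$-periodic and bounded by $2^L$. Lagrange's formula for
the monomial $z^x$ shows that $P_j(x)=\delta_{jx}$ for $0\le j,x<k$. Therefore
\begin{align*}
g_j(x):=P_{j\bmod L}(x)\,\sinc^6\big(\pi(x-j)/L\big)
\end{align*}
satisfies \eqref{cardinal}, and its Fourier transform is supported in $K$.

(b) Let $n'\ge\max\{n,2L\}$ be a multiple of $L$. Enlarge $S$ to a set of integers $S'\subseteq[0,n')$
with exactly $k$ points in each interval $[\nu L,(\nu+1)L)\subseteq[0,n')$. Let
$\sigma(y):=\sin(\pi y/n')$ and
\begin{align*}
P_j(x):=\prod_{\lambda\in S'\setminus\{j\}}\frac{\sigma(x-\lambda)}{\sigma(j-\lambda)}.
\end{align*}
Then $P_j(x)=\delta_{jx}$ on $S'$, and $P_j$ is a linear combination of exponentials with frequencies in
$[-\pi b,\pi b]$.

To bound $P_j$, put $\tau(y):=\max\{|\sigma(y)|,\sigma(L)\}$ and
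$u(\lambda):=\log\tau(x-\lambda)-\log\tau(j-\lambda)$, which is a continuous function on
$\bR/n'\bZ$. Since $\sigma(L)/\sigma(y)\le L/y$ for $1\le y\le L$, and $u(j)\ge0$, we have
\begin{align*}
|P_j(x)|\le\Big(\frac{L^L}{L!}\Big)^2\exp\sum_{\lambda\in S'}u(\lambda)
\le e^{2L}\exp\sum_{\lambda\in S'}u(\lambda).
\end{align*}
The function $\tau$ is $\pi/n'$-Lipschitz and at least $2L/n'$, so $|u|\le\log(1+2|x-j|/L)$. The points
$x\pm L$, $j\pm L$, $x+n'/2$ and $j+n'/2$ divide $\bR/n'\bZ$ into at most six arcs, and $u$ is monotone on
each of them. This is clear where at least one of its two terms is constant. On the other arcs it holds
because $\sigma(x-\lambda)/\sigma(j-\lambda)$ is an affine function of $\cot(\pi(j-\lambda)/n')$, with no
zero or pole there. Thus the total variation of $u$ is at most $12\log(1+2|x-j|/L)$.

The integral of $u$ over $\bR/n'\bZ$ vanishes. Comparing each $u(\lambda)$ with the mean of $u$ over the
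interval $[\nu L,(\nu+1)L)$ containing $\lambda$, we see that $\sum_{\lambda\in S'}u(\lambda)$ is at most
$k$ times the total variation. Hence
\begin{align*}
|P_j(x)|\le e^{2L}\big(1+2|x-j|/L\big)^{12L},\qquad x\in\bZ.
\end{align*}
Let $\theta_0$ be the centre of $K$, and choose $\varepsilon\in(0,1)$ with
$\pi b+18\varepsilon\le|K|/2$. Then
\begin{align*}
g_j(x):=e^{-i\theta_0(x-j)}P_j(x)\,\sinc^{12L+6}\big(\varepsilon(x-j)/L\big)
\end{align*}
has its Fourier transform supported in $K$. It satisfies \eqref{cardinal}, because
$|\sinc(\varepsilon y/L)|\le(4/\varepsilon)(1+2|y|/L)^{-1}$.
\end{proof}

\end{document}
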